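\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\cN}{\mathcal N}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\dK}{\mathsf d_K}
\newcommand{\one}{\mathbf 1}
\newcommand{\oW}{\overline W}
\newcommand{\bo}{{\bar\omega}}
\newcommand{\tb}{\hat\tau_M^{\mathrm{bc}}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
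\DeclareMathOperator{\Bin}{Bin}
\allowdisplaybreaks

\title[Sharp rates for matching estimators]{Sharp Gaussian Approximation Rates for Matching-based Average Treatment Effect Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the rate at which the bias-corrected nearest neighbor matching estimator of the Average Treatment Effect (ATE) approaches its efficient Gaussian limit. With $n$ observations, $M$ matches, $m$ covariates and overlap $\eta$, the Kolmogorov distance is at most of order $M^{-1}+(M/(n\eta))^{1/m}$, plus an explicit term for the regression error. We prove matching lower bounds. For the leading term of the estimator, normalized by its own variance, we obtain the optimal Berry--Esseen rate $(n\eta)^{-1/2}$ uniformly in $M$ and for every covariate distribution. These rates hold for nondegenerate errors with three moments, and we also give bounds under $2+p$ moments. The results improve each of the three terms in the bound of Shi, Bhattacharjee, Balasubramanian and Polonik. They also give a multiplier bootstrap bound that covers fixed and diverging $M$.
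\end{abstract}

\maketitle

\section{Introduction}

Nearest neighbor matching estimates a treatment effect by imputing the missing potential outcome of each unit from the $M$ closest units in the other treatment group. Inference for the resulting estimator of the Average Treatment Effect (ATE) rests on a Gaussian approximation. This paper asks how accurate that approximation is, in terms of the sample size $n$, the number of matches $M$, the dimension $m$ of the covariates and the lower bound $\eta$ on the two treatment probabilities.

\citet{AI06,AI11} proved asymptotic normality for fixed $M$ and introduced the bias correction. \citet{CH24} computed the limiting variance in that regime. \citet{LDH23} showed that the corrected estimator attains the semiparametric efficiency bound $\sigma^2$ when $M$ diverges suitably. More recently, \citet{VTY25} sharpened the bounds on the bias, and \citet{V26} bounded the mean squared error on unbounded supports.

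The only rate of Gaussian approximation that we know for this estimator is Theorem 5.1 of \citet{SBBP24}, a paper we refer to as SBBP. Write
\[
h:=\Big(\frac{M}{n\eta}\Big)^{1/m}
\]
for the scale of the matching distances. For fixed $\eta$ and errors with five moments, their bound contains the terms
\begin{equation}\label{eq:old}
M^{40/9}n^{-1/2}+M^{-1/2}+h^{1/2},
\end{equation}
together with the square root of a bound on the bias. It tends to zero only if $M=o(n^{9/80})$, and no choice of $M$ makes it smaller in order than $n^{-9/178}$.

Theorem \ref{thm:main} replaces \eqref{eq:old} by
\[
M^{-1}+h,
\]
assuming three moments. It also has a smaller bias term, which enters without a square root. Theorem \ref{thm:lower} shows that $M^{-1}$, $h$ and the leading bias term are all attained. The best worst-case rate is therefore $(n\eta)^{-1/(m+1)}$, reached at $M\asymp(n\eta)^{1/(m+1)}$. In dimension one with balanced groups this is $n^{-1/2}$.

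The term $M^{-1}+h$ comes entirely from the gap between the finite-sample variance and $\sigma^2$. With its own variance, the leading term of the estimator is within $O((n\eta)^{-1/2})$ of a Gaussian for all $M$ and all covariate distributions (Theorem \ref{thm:free}). The upper bounds extend to errors with $2+p$ moments, a possibility raised in Remark 4.1 of SBBP. As an application, Theorem \ref{thm:boot} bounds the error of their multiplier bootstrap without requiring $M\to\infty$. We do not treat the rank-based estimators that SBBP also study.

SBBP use stabilization and the Malliavin--Stein method. We instead condition on the covariates and treatments, as \citet{AI06} did, and control the conditional variance. \citet{CH24} showed that this variance concentrates for fixed $M$. We need concentration at the parametric rate for all $M$, and obtain it from the Efron--Stein inequality and the cone covering of \citet{Sto77}. These tools were used for another nearest neighbor statistic by \citet{DGLW18}, and \citet{GR23} bounded the moments of the number of times a unit is used as a single match. The additional step here is a stopping argument that bounds the weight of a \emph{prescribed} match of a given unit. This removes every power of $M$. Our second ingredient is that the joint density of a unit and its match is nearly symmetric (Lemma \ref{lem:swap}). This fact controls both the variance gap and the bias.

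\section{Notation}
\begin{itemize}
\item $[n]:=\{1,\dots,n\}$, and $\bo:=1-\omega$ for $\omega\in\{0,1\}$.
\item $|x|$ is the Euclidean norm, $B(x,r)$ is a closed ball, $\vol$ is Lebesgue measure and $\varpi:=\vol B(0,1)$ in $\R^m$.
\item $\cN(u,v)$ is a normal variable with mean $u$ and variance $v$, and $\Phi$ is the standard normal distribution function.
\item $\dK(Z,Z'):=\sup_x|\Pb(Z\le x)-\Pb(Z'\le x)|$.
\item $c$ and $C$ are positive constants that may change between occurrences. They may depend on $m$, on moment and smoothness orders, and on $\X$ and the constants other than $\eta$ in the assumptions in force. They never depend on $n$, $M$ or $\eta$. We write $x\asymp y$ if $cy\le x\le Cy$.
\end{itemize}

\section{Matching-based Average Treatment Effect Estimators}

Let $(X_i,D_i,Y_i)$, $i\in[n]$, be independent copies of $(X,D,Y)\in\R^m\times\{0,1\}\times\R$. We call $D_i$ the label of unit $i$, and let $n_\omega$ be the number of units with label $\omega$. Put
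\begin{gather*}
\pi_\omega:=\Pb(D=\omega),\qquad e_\omega(x):=\Pb(D=\omega\mid X=x),\qquad \mu_\omega(x):=\E(Y\mid X=x,D=\omega),\\
\varepsilon:=Y-\mu_D(X),\qquad v_\omega(x):=\E(\varepsilon^2\mid X=x,D=\omega).
\end{gather*}
The target is $\tau:=\E(\mu_1(X)-\mu_0(X))$, and we write $\Delta:=\mu_1-\mu_0-\tau$. Unconfoundedness identifies $\tau$ with the ATE and plays no other role.

Unit $l$ ranks the other units $j$ by $|X_j-X_l|$. Ties are broken by $|U_j-U_l|$, where the $U_i$ are auxiliary independent uniform variables; this is the standard rule used in \citet{GR23}. We call $(X_i,U_i,D_i)_{i\in[n]}$ the \emph{design}. Let $j_d(l)$ be the $d$-th nearest unit to $l$ with label $1-D_l$, and let $\cJ(l)$ consist of those of $j_1(l),\dots,j_M(l)$ that exist. A quantity indexed by a match that does not exist is read as zero. Define
\[
K_j:=\#\{l: j\in\cJ(l)\},\qquad W_j:=1+K_j/M .
\]
Given regression estimators $\hat\mu_0,\hat\mu_1$, the bias-corrected estimator is
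\[
\tb:=\frac1n\sum_{i=1}^n\big(\hat\mu_1(X_i)-\hat\mu_0(X_i)\big)+\frac1n\sum_{i=1}^n(2D_i-1)W_i\big(Y_i-\hat\mu_{D_i}(X_i)\big).
\]
The choice $\hat\mu_\omega=0$ gives the uncorrected estimator. The choice $\hat\mu_\omega=\mu_\omega$ gives the leading term
\[
E_n:=\tau+\frac1n\sum_{i=1}^n\Delta(X_i)+\frac1n\sum_{i=1}^n(2D_i-1)W_i\varepsilon_i .
\]
Let $f_\omega:=\hat\mu_\omega-\mu_\omega$, and define the imbalance of a function $f$ by
\[
\Lambda_\omega(f):=\frac1{nM}\sum_{l:D_l=\bo}\ \sum_{j\in\cJ(l)}\big(f(X_l)-f(X_j)\big).
\]
Rearranging the sums gives
\begin{equation}\label{eq:decomp}
\tb=E_n+\Lambda_1(f_1)-\Lambda_0(f_0)\qquad\text{on }\{\min(n_0,n_1)\ge M\}.
\end{equation}

Two variances will appear. With $V:=n^{-1}\sum_iW_i^2v_{D_i}(X_i)$, set
\begin{align*}
s_n^2&:=\E V, & \sigma_n^2&:=\E\Delta(X)^2+s_n^2=n\Var E_n,\\
s^2&:=\E\Big(\frac{v_1(X)}{e_1(X)}+\frac{v_0(X)}{e_0(X)}\Big), & \sigma^2&:=\E\Delta(X)^2+s^2 .
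\end{align*}

\section{Assumptions}

\subsection{Assumption set A} (Data distribution)
\begin{enumerate}
\item For some $\eta\in(0,1/2]$, we have $\eta\le e_1(X)\le1-\eta$ almost surely.
\item The support $\X$ of $X$ is compact and convex. For $\omega\in\{0,1\}$, the law of $X$ given $D=\omega$ has a density $g_\omega$ that is Lipschitz on $\X$ and satisfies $0<g_{\min}\le g_\omega\le g_{\max}$ there.
\end{enumerate}
A common rescaling of the covariates does not change the matches, so under A.2 we take $\X\subset[-1,1]^m$.

\subsection{Assumption set B} (Outcomes)
\begin{enumerate}
\item For some $p\in(0,1]$ and $A<\infty$, we have $\E(|\varepsilon|^{2+p}\mid X,D)\le A$ and $\E|\Delta(X)|^{2+p}\le A$.
\item $\E\varepsilon^2>0$.
\end{enumerate}

The noise level enters the bounds through
\[
\kappa:=\frac1{\eta s^2},\qquad \kappa_n:=\frac1{\eta s_n^2}.
\]
Both are at least $c$ (for $\kappa_n$, by Lemma \ref{lem:weights}) and at most $1/(\eta\,\E\varepsilon^2)$. In the nondegenerate case, where $v_0,v_1\ge c$ and $\min(\pi_0,\pi_1)\le C\eta$, both are of order one for $M\le n\eta/2$. This follows from Jensen's inequality for $\kappa$, and from \eqref{eq:mass} and the Cauchy--Schwarz inequality for $\kappa_n$. The rates in the abstract and introduction refer to this case.

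\subsection{Regression error}
We make no assumption on $\hat\mu_\omega$, and measure its error by two seminorms. For $f$ on $\X$ and real $k>m/2$, let
\begin{align*}
[f]_h&:=h^{-1}\sup\{|f(x)-f(z)|:x,z\in\X,\ |x-z|\le h\},\\
|f|_k&:=\inf\Big\{\Big(\sum_{\xi\ne0}|\xi|^{2k}|c_\xi|^2\Big)^{1/2}: f(x)=\sum_{\xi\in\mathbb Z^m}c_\xi e^{\ii\xi\cdot x}\text{ on }\X\Big\}.
\end{align*}
The first is at most the Lipschitz constant of $f$, and at most $2\|f\|_\infty/h$. The second is a Sobolev seminorm. For integer $k$ and $f\in C^k(\X)$,
\begin{equation}\label{eq:ext}
|f|_k\le C\max_{1\le|\alpha|\le k}\|\partial^\alpha f\|_\infty .
\end{equation}
Indeed, a bounded convex domain admits a bounded extension operator from $H^k$ to $H^k(\R^m)$ \citep[Chapter VI, Theorem 5]{Ste70}. Apply it to $f-f(x_0)$ with $x_0\in\X$, multiply by a smooth cutoff supported in $(-2,2)^m$, and expand in a Fourier series. We set
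\[
\mathsf L:=\max_\omega[f_\omega]_h,\qquad \mathsf S:=\max_\omega|f_\omega|_k,\qquad
\chi_k(h):=\begin{cases}h^{k-m/2},&k<m/2+1,\\ h\sqrt{\log(e/h)},&k=m/2+1,\\ h,&k>m/2+1.\end{cases}
\]

\section{Main results}\label{sec:main}

\subsection{Rates for the bias-corrected estimator}

\begin{Theorem}[Gaussian approximation of $\tb$]\label{thm:main}
Let Assumptions A and B hold, let $1\le M\le n\eta/2$ and let $k>m/2$. For all regression estimators and all $a,b\ge0$,
\[
\dK\big(\sqrt n(\tb-\tau),\cN(0,\sigma^2)\big)\le C(B_1+B_2+B_3),
\]
where $C$ does not depend on $a$, $b$ or the estimators, and
\begin{align*}
B_1&:=\kappa^{1+p/2}(n\eta)^{-p/2},\\
B_2&:=\sqrt\kappa\,\big(a\sqrt{n\eta}\,h^2+b\,\chi_k(h)\big)+\Pb(\mathsf L>a\text{ or }\mathsf S>b),\\
B_3&:=\kappa\,(M^{-1}+h).
\end{align*}
If $(\hat\mu_0,\hat\mu_1)$ is deterministic or independent of the sample, one may instead take
\[
B_2:=\sqrt\kappa\,\big(\sqrt{n\eta}\,h^2+h\big)\,\E\mathsf L .
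\]
In both cases, if $B_1',B_2'$ denote $B_1,B_2$ with $\kappa_n$ in place of $\kappa$, then also
\begin{equation}\label{eq:own}
\dK\big(\sqrt n(\tb-\tau),\cN(0,\sigma_n^2)\big)\le C(B_1'+B_2').
\end{equation}
\end{Theorem}

The three terms play the same roles as in SBBP. The term $B_1$ is the departure of $E_n$ from normality, $B_2$ is the cost of estimating $\mu_\omega$, and $B_3$ is the variance gap. Since
\begin{equation}\label{eq:amgm}
(n\eta)^{-1/2}=(h^m/M)^{1/2}\le M^{-1}+h,
\end{equation}
$B_3$ absorbs $B_1$ when $p=1$ and $\kappa\le C$.

For a direct comparison, we specialize to the assumptions of SBBP. They imply A and B with $p=1$, and $\E\varepsilon^2\ge c$. For $k=\lfloor m/2\rfloor+1$, their conditions B.3 and B.4 together with \eqref{eq:ext} give
\begin{equation}\label{eq:SBBP}
\E\mathsf L^2\le Cn^{-2\gamma_1},\qquad \E\mathsf S^2\le C .
\end{equation}
Here $\gamma_1>1/2-1/m$ is their rate for the gradient if $m\ge2$, and $\gamma_1:=0$ if $m=1$.

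\begin{Corollary}\label{cor:SBBP}
Assume A, B with $p=1$, $\E\varepsilon^2\ge c$, and \eqref{eq:SBBP} with $k=\lfloor m/2\rfloor+1$. For $M\le n\eta/2$,
\[
\dK\big(\sqrt n(\tb-\tau),\cN(0,\sigma^2)\big)\le C\Big(\frac1{\eta^2\sqrt n}+\beta^{2/3}+\frac{M^{-1}+h}{\eta}\Big),
\]
where $\beta:=n^{1/2-\gamma_1}h^2+\eta^{-1/2}\chi_k(h)$.
\end{Corollary}

\begin{Remark}[Comparison]
Up to a constant, the bound in Theorem 5.1 of SBBP is at least
\[
\frac{(M/\eta)^{40/9}}{\sqrt n}+\tilde\beta^{1/2}+\frac{M^{-1/2}+h^{1/2}}{\eta},\qquad
\tilde\beta:=n^{1/2-\gamma_1}h+\eta^{-1/2}\sqrt M\,h^{k-m/2}.
\]
Their term $\delta_{H_3}$ is less than one only if $M\ge c\log(e/h)$, and then $\beta\le C\tilde\beta$. So all three terms improve under their own hypotheses. For fixed $\eta$, the bound of Corollary \ref{cor:SBBP} tends to zero in every dimension whenever $M\to\infty$ and $M\le\sqrt n$. For $m=1$ it does so whenever $M\to\infty$ and $M=o(n^{3/4})$.
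\end{Remark}

\begin{Corollary}\label{cor:best}
Assume A, B with $p=1$, and $\kappa\le C$. Let $M\asymp(n\eta)^{1/(m+1)}$ with $M\le n\eta/2$, and put $a_n:=(n\eta)^{-(m-1)/(2m+2)}$. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $\Pb(\mathsf L>Ca_n\text{ or }\mathsf S>C)\le C(n\eta)^{-1/(m+1)}$ for some $k>m/2+1$;
\item[(ii)] $(\hat\mu_0,\hat\mu_1)$ is independent of the sample and $\E\mathsf L\le Ca_n$.
\end{enumerate}
Then $\dK\big(\sqrt n(\tb-\tau),\cN(0,\sigma^2)\big)\le C(n\eta)^{-1/(m+1)}$.
\end{Corollary}

\begin{Remark}[No bias correction]
Take $\hat\mu_\omega=0$, with $\mu_\omega$ Lipschitz, $p=1$ and $\eta$ fixed. Theorem \ref{thm:main} gives the bound $C(M^{-1}+h+\sqrt n\,h^2)$. For $m=1,2,3$ and $M\asymp n^{1/2},n^{1/4},n^{1/10}$, respectively, this is of order $n^{-1/2},n^{-1/4},n^{-1/10}$.
\end{Remark}

\subsection{Rates for arbitrary covariates}
The next result does not use A.2. The covariates may be discrete, singular or unbounded.

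\begin{Theorem}[Berry--Esseen bound for $E_n$]\label{thm:free}
Under Assumptions A.1 and B, for all $n\ge2$ and $M\ge1$,
\[
\dK\big(\sqrt n(E_n-\tau),\cN(0,\sigma_n^2)\big)\le C\kappa_n^{1+p/2}(n\eta)^{-p/2},
\]
where $C$ depends only on $m$, $p$ and $A$.
\end{Theorem}

\subsection{Lower bounds}
In \emph{Model I}, $X$ is uniform on $[0,1]^m$, $D$ is Bernoulli$(\eta)$, $\zeta$ is standard exponential, the three are independent, and $Y=(2D-1)(\zeta-1)$. We take $\hat\mu_\omega=\mu_\omega=0$, so that $\tb=E_n$. Assumptions A and B hold with $p=1$, and $\kappa=1-\eta$.

\begin{Theorem}[Optimality]\label{thm:lower}
There are $c,c_0>0$, depending only on $m$, such that the following hold whenever $\eta\le1/4$ and $1\le M\le c_0n\eta$.
\begin{enumerate}
\item[(i)] In Model I,
\begin{align*}
\dK\big(\sqrt n(\tb-\tau),\cN(0,\sigma^2)\big)&\ge c\,(M^{-1}+h),\\
\dK\big(\sqrt n(\tb-\tau),\cN(0,\sigma_n^2)\big)&\ge c\,(n\eta)^{-1/2}.
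\end{align*}
\item[(ii)] Let $a\in[0,1]$. There are a distribution and deterministic $\hat\mu_0,\hat\mu_1$ for which
\begin{equation}\label{eq:exact}
\dK\big(\sqrt n(\tb-\tau),\cN(0,\sigma^2)\big)\ge c\min\big\{1,\ M^{-1}+h+a\sqrt{n\eta}\,h^2\big\}.
\end{equation}
The distribution satisfies A and B with $p=1$, $\X=[0,1]^m$, $\kappa\le C$ and constants depending only on $m$. Moreover $\mathsf L\le a$, and $\mathsf S\le C_ka$ for every $k>m/2$.
\end{enumerate}
\end{Theorem}

Consider the class of distributions in (ii), and estimators with $\mathsf L\le a$ that are independent of the sample or satisfy $\mathsf S\le C$ for some $k>m/2+1$. By Theorem \ref{thm:main} and \eqref{eq:amgm}, the right side of \eqref{eq:exact} is the exact order of the worst-case distance over this class, jointly in $n$, $M$, $\eta$ and $a$. We do not claim optimality for $\chi_k$ when $k\le m/2+1$, or for the term $\beta^{2/3}$ in Corollary \ref{cor:SBBP}.

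\section{Bootstrap Approximation Bounds}

Let $\hat\varepsilon_i:=Y_i-\hat\mu_{D_i}(X_i)$, and let $\hat\Delta_i$ be $\hat\mu_1(X_i)-\hat\mu_0(X_i)$ minus its sample mean. The multiplier bootstrap of SBBP approximates the law of $\sqrt n(\tb-\tau)$ by the conditional law, given the data, of
\[
T^*:=\frac1{\sqrt n}\sum_{i=1}^n\big(\hat\Delta_iG_i+(2D_i-1)W_i\hat\varepsilon_iG_i'\big),
\]
where all the $G_i,G_i'$ are independent standard normal variables. Their analysis passes through $\cN(0,\sigma^2)$, and so inherits \eqref{eq:old}. Passing through $\cN(0,\sigma_n^2)$ avoids the variance gap altogether.

\begin{Theorem}\label{thm:boot}
In the setting of Theorem \ref{thm:main}, suppose that B.1 holds with $4$ in place of $2+p$. Let $\mathsf E:=\max_\omega\|f_\omega\|_\infty$. Then
\[
\E\,\dK\big(T^*\mid\mathrm{data},\ \sqrt n(\tb-\tau)\big)\le C\Big(\frac{\kappa_n^{3/2}}{\sqrt{n\eta}}+B_2'+\big(\kappa_n\,\E\mathsf E^2\big)^{1/2}\Big).
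\]
\end{Theorem}

This includes $M=1$. Consistency without rates is known for a related weighted bootstrap with fixed $M$ \citep{OR17}, and for the naive bootstrap with diverging $M$ \citep{LH24}.

\section{Gaussian approximation conditionally on the design}

Let $\cG$ be the $\sigma$-field generated by the design and, possibly, by a random element independent of the sample. The following general bound charges a remainder only its mean size, provided it has a $\cG$-measurable envelope.

\begin{Proposition}\label{prop:cond}
Assume B. Let $\cR$ be any random variable, let $\overline\cR\ge0$ be $\cG$-measurable and let $\varsigma>0$. Then
\begin{multline*}
\dK\big(\sqrt n(E_n-\tau)+\cR,\ \cN(0,\E\Delta(X)^2+\varsigma^2)\big)\\
\le \frac{C\,\E W_1^{2+p}}{\varsigma^{2+p}n^{p/2}}+\frac{2\,\E|V-\varsigma^2|}{\varsigma^2}+\frac{\E\overline\cR}{\varsigma}+\Pb(|\cR|>\overline\cR).
\end{multline*}
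\end{Proposition}

Three lemmas control the right side. For the first, define
\[
\oW_j:=1+M^{-1}\#\{l: j=j_d(l)\text{ for some }d\le M+1\}\ \ge W_j .
\]

\begin{Lemma}[Weights]\label{lem:weights}
Under A.1, for all $q>0$, $l\in[n]$ and $d\in[M+1]$,
\begin{equation}\label{eq:weights}
\E\,\oW_{j_d(l)}^{\,q}\le C\eta^{-q},\qquad \E\,\oW_1^{\,q+1}\le C\eta^{-q}.
\end{equation}
If B also holds, then $\Var V\le C/(n\eta^3)$.
\end{Lemma}

\begin{Lemma}[Variance gap]\label{lem:gap}
Under A and B, if $M\le n\eta/2$, then $|s_n^2-s^2|\le C\eta^{-1}(M^{-1}+h)$.
\end{Lemma}

The orders $h$ and $M^{-1}$ are those found by \citet{LDH23} for the bias and variance of the matching estimator of a density ratio. SBBP bound the gap by the root mean squared error of that estimator. Keeping its bias and variance separate avoids the square root.

\begin{Lemma}[Imbalance]\label{lem:imb}
Assume A and $M\le n\eta/2$. For bounded measurable deterministic $f$, put $\overline\Lambda_\omega(f):=\E\Lambda_\omega(f)$. Then
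\begin{equation}\label{eq:imb}
|\overline\Lambda_\omega(f)|\le Ch^2[f]_h,\qquad \Var\Lambda_\omega(f)\le \frac{Ch^2[f]_h^2}{n\eta}.
\end{equation}
For $k>m/2$ there is a function $Z_\omega\ge0$ of the design such that $\E Z_\omega\le C\chi_k(h)/\sqrt{n\eta}$ and, simultaneously for all $f$ with $|f|_k<\infty$,
\begin{equation}\label{eq:env}
|\Lambda_\omega(f)-\overline\Lambda_\omega(f)|\le Z_\omega|f|_k .
\end{equation}
\end{Lemma}

\citet{VTY25} obtained a bias of order $h^2$, boundary included, for a fixed twice differentiable function and $m\ge2$. Lemma \ref{lem:imb} needs only a Lipschitz bound for the mean, and \eqref{eq:env} allows $f$ to depend on the data.

\section{Road-map for the proofs}

\subsection{Gaussian approximation results}
The upper bounds take three steps.
\begin{enumerate}
\item Given the design, the errors are independent. The classical Berry--Esseen theorem applies, and Lemma \ref{lem:weights} lets us replace the conditional variance $V$ by $s_n^2$. This gives $B_1$.
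\item Lemma \ref{lem:gap} replaces $s_n^2$ by $s^2$. This gives $B_3$.
\item The remainder in \eqref{eq:decomp} may depend on the outcomes, but its envelope from Lemma \ref{lem:imb} does not. This gives $B_2$.
\end{enumerate}
For the lower bounds, the variance gap in Model I is essentially the mean squared error of the weights. Their fluctuation contributes $M^{-1}$, and their bias near the boundary contributes $h$. An expansion of the characteristic function transfers this to the Kolmogorov distance.

\subsection{Bootstrap approximation results}
The variable $T^*$ is conditionally Gaussian. We compare its variance with $\sigma_n^2$ and apply \eqref{eq:own}.

\appendix

\section{Intermediate Results}

We use three classical inequalities. The first is the Berry--Esseen bound \citep[Theorem 5.7]{Pet95}: for independent centered $\xi_i$ with total variance $w^2>0$, and $p\in(0,1]$,
\begin{equation}\label{eq:BE}
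\dK\Big(\sum_i\xi_i,\cN(0,w^2)\Big)\le Cw^{-2-p}\sum_i\E|\xi_i|^{2+p}.
\end{equation}
The second is the Efron--Stein inequality \citep[Theorem 3.1]{BLM13}: if $H$ is a square-integrable function of the $n$ units and $H^{(i)}$ does not depend on unit $i$, then
\begin{equation}\label{eq:ES}
\Var H\le\sum_i\E(H-H^{(i)})^2 .
\end{equation}
The third is Chernoff's bound. If $S$ is binomial with mean $u$, then
\begin{equation}\label{eq:Ch}
\exp\Big(-\frac{(u-M)^2}{2\max(u,M)}\Big)\ \ge\ \begin{cases}\Pb(S\le M),&u\ge M,\\ \Pb(S\ge M),&u\le M.\end{cases}
\end{equation}
The weights of the units with label $\omega$ sum to at most $n$, with equality if $n_\omega\ge M$. Hence, under A.1 and for $M\le n\eta/2$,
\begin{equation}\label{eq:mass}
1\ge\E\big(W_1\one\{D_1=\omega\}\big)\ge\Pb(n_\omega\ge M)\ge1-e^{-n\eta/8}.
\end{equation}

\subsection{Proof of Proposition \ref{prop:cond}}
For all $w\ge0$,
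\begin{equation}\label{eq:scale}
\dK\big(\cN(0,w),\cN(0,\varsigma^2)\big)\le|w-\varsigma^2|/\varsigma^2 .
\end{equation}
For $w\le\varsigma^2/2$ this holds because the left side is at most $1/2$. Otherwise it follows from $|\partial_w\Phi(x/\sqrt w)|\le1/(8w)$.

Write $\sqrt n(E_n-\tau)=S+T$, with $S:=n^{-1/2}\sum_i\Delta(X_i)$ and $T:=n^{-1/2}\sum_i(2D_i-1)W_i\varepsilon_i$. Given $\cG$, the summands of $T$ are independent and centered, with total variance $V$. We claim that
\[
\sup_x|\Pb(T\le x\mid\cG)-\Phi(x/\varsigma)|\le\Xi:=\frac{C\sum_iW_i^{2+p}}{\varsigma^{2+p}n^{1+p/2}}+\frac{2|V-\varsigma^2|}{\varsigma^2}.
\]
On $\{V\ge\varsigma^2/2\}$ this follows from \eqref{eq:BE} and \eqref{eq:scale}. On the complement, $\Xi\ge1$.

Since $S$ and $\overline\cR$ are $\cG$-measurable and $\Phi$ is $1$-Lipschitz,
\begin{align*}
\Pb(S+T+\cR\le x)&\le\Pb(T\le x-S+\overline\cR)+\Pb(|\cR|>\overline\cR)\\
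&\le\E\Phi\big((x-S)/\varsigma\big)+\E\Xi+\E\overline\cR/\varsigma+\Pb(|\cR|>\overline\cR).
\end{align*}
Using $-\overline\cR$ gives the corresponding lower bound. Finally, $\E\Phi((x-S)/\varsigma)$ is the distribution function of $S$ plus an independent $\cN(0,\varsigma^2)$. Split this Gaussian into $N$ independent identically distributed pieces, apply \eqref{eq:BE}, and let $N\to\infty$. The distance of the sum to $\cN(0,\E\Delta(X)^2+\varsigma^2)$ is then at most $C\varsigma^{-2-p}n^{-p/2}$. As $W_1\ge1$, the result follows. \qed

\subsection{Proof of Lemma \ref{lem:weights}}
\emph{The weight of a prescribed match.} By Jensen's inequality it suffices to prove the first bound for $q\ge1$. Condition on all $(X_i,U_i)$ and on $D_l=\bo$. For $\epsilon>0$ small enough, every unit ranks the others according to the Euclidean distances between the distinct points $P_i:=(X_i,\epsilon U_i)\in\R^{m+1}$.

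The remaining labels are independent, and each equals $\omega$ with probability at least $\eta$. Suppose we inspect a fixed list of units in order, until we have seen $M+1$ labels $\omega$ or the list ends. The number inspected is stochastically dominated by a sum of $M+1$ geometric variables with mean $1/\eta$. Its $L^q$ norm is therefore at most $CM/\eta$.

First inspect the units other than $l$ in order of distance from $P_l$, and stop at $j=j_d(l)$, or at the end if there is no such match. The number $T_0$ of inspected units has $L^q$ norm at most $CM/\eta$. Suppose that $j$ exists. Since $T_0$ is a stopping time, conditionally on the inspected labels the unit $j$ is fixed and the uninspected labels keep their original joint law.

Partition $\R^{m+1}\setminus\{0\}$ into cones, their number depending only on $m$, so that two vectors in one cone make an angle less than $\pi/3$. If $y,y'$ lie in one cone and $|y'|\le|y|$, then
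\[
|y-y'|^2<|y|^2+|y'|^2-|y||y'|\le|y|^2 .
\]
For each cone $\mathcal C$, list the uninspected units $i\ne l$ with $P_i-P_j\in\mathcal C$ by increasing distance from $P_j$. Inspect this list until $M+1$ labels $\omega$ have appeared or it ends, and let $T_{\mathcal C}$ be the number inspected. Any later unit in the list has $M+1$ units of label $\omega$ strictly closer to it than $j$, so it is not counted in $\oW_j$. Since $j$ is among the first $T_0$ units and $l$ is not,
\[
\oW_j\le1+\frac1M\Big(T_0+\sum_{\mathcal C}T_{\mathcal C}\Big).
\]
Each $T_{\mathcal C}$ has conditional $L^q$ norm at most $CM/\eta$. Minkowski's inequality gives the first bound in \eqref{eq:weights}.

\emph{The weight of a typical unit.} We have $\oW_j^{\,q+1}\le2^{q+1}+2(\oW_j-1)\oW_j^{\,q}$ and
\[
\sum_j(\oW_j-1)\oW_j^{\,q}=\frac1M\sum_l\sum_{d\le M+1}\oW_{j_d(l)}^{\,q}.
\]
The second bound in \eqref{eq:weights} follows from the first by exchangeability.

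\emph{The variance.} Let $H:=nV$, and let $H^{(i)}$ be the same sum computed after deleting unit $i$. Deletion removes the $i$-th term and the matches made by $i$. It also replaces $i$ by $j_{M+1}(l)$ in every $\cJ(l)$ that contains $i$. Nothing else changes, and the weight of each $j$ is at most $\oW_j$ both before and after. As $v_\omega\le C$,
\begin{equation}\label{eq:incr}
|H-H^{(i)}|\le C\Big(\oW_i^{\,2}+\frac1M\sum_{d\le M}\oW_{j_d(i)}+\frac1M\sum_{l:\,i\in\cJ(l)}\oW_{j_{M+1}(l)}\Big).
\end{equation}
For any numbers $y_l$, the Cauchy--Schwarz inequality and $K_i/M\le\oW_i$ give
\begin{equation}\label{eq:count}
\sum_i\Big(\frac1M\sum_{l:\,i\in\cJ(l)}y_l\Big)^2\le\sum_i\frac{\oW_i}M\sum_{l:\,i\in\cJ(l)}y_l^2=\frac1M\sum_l\sum_{d\le M}\oW_{j_d(l)}\,y_l^2 .
\end{equation}
Take $y_l=\oW_{j_{M+1}(l)}$. By H\"older's inequality and \eqref{eq:weights} with $q=3$, the right side has mean at most $Cn\eta^{-3}$. The first two terms in \eqref{eq:incr} have second moments at most $C\eta^{-3}$ and $C\eta^{-2}$. So \eqref{eq:ES} gives $\Var H\le Cn\eta^{-3}$. \qed

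\subsection{Exchanging a unit and its match}\label{sec:swap}
For the rest of this appendix assume A and $M\le n\eta/2$. Then $h\le1$ and $n\ge4M$. Fix $\omega$ and put
\[
t:=\frac M{n\pi_\omega},\qquad\text{so that}\qquad 1/n\le t\le h^m .
\]
Integrals in $x$ and $z$ are over $\X$. We abbreviate
\[
r:=|x-z|,\qquad F_x:=\int_{B(x,r)\cap\X}g_\omega,\qquad F_z:=\int_{B(z,r)\cap\X}g_\omega .
\]
We need three elementary facts:
\begin{gather}
F_x,F_z\ge cr^m,\label{eq:G1}\\
\vol\{x\in\X:B(x,\delta)\not\subset\X\}\le C\delta\quad(\delta>0),\label{eq:G2}\\
\int\psi(F_x)g_\omega(z)\,dz=\int_0^1\psi(u)\,du\quad\text{for bounded measurable }\psi.\label{eq:G3}
\end{gather}
The first holds because $B(x,r)\cap\X$ contains $x+(r/\diam\X)(\X-x)$. For the second, fix $B(x_0,r_0)\subset\X$. If $\delta<r_0$, every point of $x_0+(1-\delta/r_0)(\X-x_0)$ is the center of a ball of radius $\delta$ in $\X$. The third is the probability integral transform.

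Say that $\psi$ \emph{has scale $t$} if $\psi(u)=\nu((u,\infty))$ for a finite signed measure $\nu$ on $(0,\infty)$ with $\int y^q|\nu|(dy)\le C_qt^q$ for all $q\ge1$.

\begin{Lemma}\label{lem:swap}
If $\psi$ has scale $t$ and $\alpha\ge0$, then
\begin{align}
\sup_x\int r^\alpha\big(|\psi(F_z)|+|\psi(F_x)|\big)\,dz&\le Cth^\alpha,\label{eq:size}\\
\iint r^\alpha\,|\psi(F_z)-\psi(F_x)|\,dz\,dx&\le Cth^{\alpha+1}.\label{eq:swap}
\end{align}
\end{Lemma}

\begin{proof}
First let $\psi=\one_{[0,y)}$. By \eqref{eq:G1}, both integrands vanish unless $r\le\delta:=(y/c)^{1/m}$. So the left side of \eqref{eq:size} is at most $C\delta^{m+\alpha}$.

By \eqref{eq:G2}, the points $x$ with $B(x,2\delta)\not\subset\X$ contribute at most $C\delta^{m+\alpha+1}$ to \eqref{eq:swap}. For any other $x$ and $r\le\delta$, both balls lie in $\X$. They are translates by a vector of length $r$, so $|F_z-F_x|\le C\delta^{m+1}$. The integrand then vanishes unless $|F_x-y|\le C\delta^{m+1}$. By \eqref{eq:G3} and $g_\omega\ge g_{\min}$, such $z$ have volume at most $C\delta^{m+1}$. Hence the left side of \eqref{eq:swap} is at most $C\delta^{m+\alpha+1}$.

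For general $\psi$, integrate these two bounds against $|\nu|(dy)$ and use $t^{1/m}\le h$.
\end{proof}

We apply the lemma to two functions. For $N\in\{n-2,n-3\}$, let $\pi_\omega\Gamma_N$ be the $M$-th smallest of $N$ independent uniform variables on $[0,1]$, and set $\psi_N(u):=\Pb(\Gamma_N>u)$. For $u\le1$,
\[
\psi_N(u)=\Pb\big(\Bin(N,\pi_\omega u)<M\big).
\]
The beta moments give $\E\Gamma_N=M/((N+1)\pi_\omega)$ and $\E\Gamma_N^q\le q!\,(\E\Gamma_N)^q$ for integers $q\ge1$. So $\psi_N$ has scale $t$. Since $\int_0^1\psi_N=\E\min(\Gamma_N,1)$,
\begin{equation}\label{eq:intpsi}
\Big|\int_0^1\psi_N-t\Big|\le|\E\Gamma_N-t|+\E\Gamma_N^2\le Ct^2\le Cth .
\end{equation}

Next, let $t_N:=M/(N\pi_\omega)\in[t,4t]$ and
\[
\vartheta(u):=\exp\big(-\tfrac14\sqrt M\,|u/t_N-1|\big).
\]
This function has scale $t$, with $\nu(dy)=-\vartheta'(y)\,dy$, and $\int_0^\infty\vartheta\le Ct/\sqrt M$. With $w:=\sqrt M|u/t_N-1|$, \eqref{eq:Ch} bounds $\min(\psi_N(u),1-\psi_N(u))$ by $\exp(-w^2/(2+2w))\le e^{-(w-1)/2}$. Therefore
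\begin{equation}\label{eq:theta}
\sqrt{\psi_N(1-\psi_N)}\le e^{1/4}\vartheta\quad\text{on }[0,1].
\end{equation}

\subsection{Proof of Lemma \ref{lem:gap}}
Put $\lambda:=\pi_\bo/\pi_\omega$ and $\rho:=g_\bo/g_\omega$. Then $\rho$ is bounded and Lipschitz, and $1/e_\omega=1+\lambda\rho$. Given $N$ independent copies of $(X,D)$, let
\[
Q_N(x):=\int g_\bo(z)\,\one\{\text{fewer than $M$ of them lie in }B(z,r)\times\{\omega\}\}\,dz .
\]
Write $\E_x$ for expectation given $X_1=x$ and $D_1=\omega$. Counting the units, and the ordered pairs of units, that use unit $1$ as a match gives
\begin{equation}\label{eq:fact}
\frac{\E_xK_1}M=\frac{n-1}n\,\frac\lambda t\,\E Q_{n-2}(x),\qquad
\frac{\E_xK_1(K_1-1)}{M^2}=\frac{(n-1)(n-2)}{n^2}\,\frac{\lambda^2}{t^2}\,\E Q_{n-3}(x)^2 .
\end{equation}

We have $\E Q_N(x)=\int\rho(z)g_\omega(z)\psi_N(F_z)\,dz$, which is at most $Ct$ by \eqref{eq:size}. Replace $\rho(z)$ by $\rho(x)$ using \eqref{eq:size} with $\alpha=1$, and then $F_z$ by $F_x$ using \eqref{eq:swap} with $\alpha=0$. With \eqref{eq:G3} and \eqref{eq:intpsi}, this yields
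\begin{equation}\label{eq:Qmean}
\int|\E Q_N(x)-t\rho(x)|\,dx\le Cth .
\end{equation}
By Minkowski's integral inequality, \eqref{eq:theta} and \eqref{eq:G3},
\[
\sqrt{\Var Q_N(x)}\le C\int\vartheta(F_z)g_\omega(z)\,dz\le\frac{Ct}{\sqrt M}+C\epsilon(x),\qquad
\epsilon(x):=\int|\vartheta(F_z)-\vartheta(F_x)|\,dz .
\]
Lemma \ref{lem:swap} gives $\epsilon\le Ct$ and $\int\epsilon\le Cth$. Hence $\int\Var Q_N(x)\,dx\le Ct^2(M^{-1}+h)$. Together with \eqref{eq:Qmean} and $\E Q_N\le Ct$, this shows that
\begin{equation}\label{eq:Qsq}
\int|\E Q_N(x)^2-t^2\rho(x)^2|\,dx\le Ct^2(M^{-1}+h).
\end{equation}

Now $W_1^2=1+(2+M^{-1})K_1/M+K_1(K_1-1)/M^2$. From \eqref{eq:fact}--\eqref{eq:Qsq} and $1/n\le1/M$,
\[
\int\big|\E_xW_1^2-e_\omega(x)^{-2}\big|\,dx\le C(\lambda+\lambda^2)(M^{-1}+h).
\]
The contribution of label $\omega$ to $s_n^2-s^2$ is $\pi_\omega\int(\E_xW_1^2-e_\omega(x)^{-2})v_\omega(x)g_\omega(x)\,dx$. Since $\pi_\omega(\lambda+\lambda^2)=\lambda\le1/\eta$, the lemma follows. \qed

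\subsection{Proof of Lemma \ref{lem:imb}}
Cutting the segment from $x$ to $z$ into $\lceil r/h\rceil$ pieces shows that
\begin{equation}\label{eq:chain}
|f(z)-f(x)|\le(h+r)[f]_h .
\end{equation}

\emph{The mean.} With $\mathsf k(z,x):=g_\bo(z)g_\omega(x)\psi_{n-2}(F_z)$,
\begin{equation}\label{eq:kernel}
\overline\Lambda_\omega(f)=\frac{(n-1)\pi_0\pi_1}M\iint\big(f(z)-f(x)\big)\mathsf k(z,x)\,dz\,dx .
\end{equation}
The prefactor is at most $1/t$. By antisymmetry, $\mathsf k(z,x)$ may be replaced by $\frac12(\mathsf k(z,x)-\mathsf k(x,z))$. The densities are bounded and Lipschitz, so
\[
|\mathsf k(z,x)-\mathsf k(x,z)|\le Cr\,\psi_{n-2}(F_z)+C|\psi_{n-2}(F_z)-\psi_{n-2}(F_x)| .
\]
By Lemma \ref{lem:swap}, the integral of the right side against $h+r$ is at most $Cth^2$. With \eqref{eq:chain}, this proves the first bound in \eqref{eq:imb}.

\emph{The variance.} Let $R_l:=h+\max_{d\le M+1}|X_l-X_{j_d(l)}|$. The event $R_l>(1+u)h$ requires $uh\le\diam\X$, and at most $M$ units of the opposite label in $B(X_l,uh)$. Given unit $l$, their number is binomial with mean at least $c(n-1)\eta(uh)^m\ge cMu^m/2$, by \eqref{eq:G1}. So \eqref{eq:Ch} gives $\Pb(R_l>(1+u)h)\le e^{-cu^m}$ for $u\ge C$, and thus $\E R_l^4\le Ch^4$.

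By \eqref{eq:chain}, deleting unit $i$ changes the sum $n\Lambda_\omega(f)$ by at most
\[
[f]_h\Big(R_i+\frac2M\sum_{l:\,i\in\cJ(l)}R_l\Big).
\]
Apply \eqref{eq:ES}, and then \eqref{eq:count} with $y_l=R_l$. By \eqref{eq:weights} and the Cauchy--Schwarz inequality, $\E(\oW_{j_d(l)}R_l^2)\le Ch^2/\eta$. Hence $\Var(n\Lambda_\omega(f))\le Cnh^2[f]_h^2/\eta$.

\emph{The envelope.} Let $\mathsf e_\xi(x):=e^{\ii\xi\cdot x}$ and
\[
Z_\omega^2:=\sum_{\xi\in\mathbb Z^m\setminus\{0\}}|\xi|^{-2k}\,\big|\Lambda_\omega(\mathsf e_\xi)-\overline\Lambda_\omega(\mathsf e_\xi)\big|^2 .
\]
Both functionals vanish on constants and are continuous in the supremum norm. As $k>m/2$, a series $\sum c_\xi\mathsf e_\xi$ with $\sum|\xi|^{2k}|c_\xi|^2<\infty$ converges uniformly. The Cauchy--Schwarz inequality therefore gives \eqref{eq:env}. Finally, $h[\mathsf e_\xi]_h\le\min(2,h|\xi|)$. Applying \eqref{eq:imb} to real and imaginary parts, and splitting the sum at $|\xi|=1/h$, we obtain
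\[
\E Z_\omega^2\le\frac C{n\eta}\sum_{\xi\ne0}|\xi|^{-2k}\min(1,h^2|\xi|^2)\le\frac{C\chi_k(h)^2}{n\eta}.
\]
This completes the proof. \qed

\section{Proofs for the Gaussian Approximation Bounds in Section \ref{sec:main}}

\subsection{Proof of Theorem \ref{thm:free}}
Since $\kappa_n\ge c$, we may assume $n\eta\ge1$. Apply Proposition \ref{prop:cond} with $\cR=\overline\cR=0$ and $\varsigma=s_n=(\kappa_n\eta)^{-1/2}$. By Lemma \ref{lem:weights},
\[
\frac{\E W_1^{2+p}}{s_n^{2+p}n^{p/2}}\le C\kappa_n^{1+p/2}(n\eta)^{-p/2},\qquad
\frac{\E|V-s_n^2|}{s_n^2}\le C\kappa_n(n\eta)^{-1/2}.
\]
The second bound is at most a constant times the first. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Apply Proposition \ref{prop:cond} with $\cR=\sqrt n(\tb-E_n)$ and $\varsigma=s=(\kappa\eta)^{-1/2}$.

\textbf{Step (1).} As in the preceding proof, the first term of the proposition and $\E|V-s_n^2|/s^2$ are at most $CB_1$.

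\textbf{Step (2).} Lemma \ref{lem:gap} gives $|s_n^2-s^2|/s^2\le CB_3$.

\textbf{Step (3).} By \eqref{eq:mass}, the identity \eqref{eq:decomp} fails with probability at most $2e^{-n\eta/8}\le CB_1$. Suppose it holds, and that $\mathsf L\le a$ and $\mathsf S\le b$. Apply the first bound in \eqref{eq:imb} and \eqref{eq:env} to the realized functions $f_0,f_1$. This gives
\[
|\cR|\le\overline\cR:=\sqrt n\,\big(Cah^2+b(Z_0+Z_1)\big).
\]
The envelope is a function of the design, and
\[
\E\overline\cR/s\le C\sqrt\kappa\,\big(a\sqrt{n\eta}\,h^2+b\chi_k(h)\big).
\]
This proves the first assertion.

If $(\hat\mu_0,\hat\mu_1)$ is independent of the sample, include it in $\cG$ and take $\overline\cR:=\sqrt n\sum_\omega|\Lambda_\omega(f_\omega)|$. Conditioning on $(\hat\mu_0,\hat\mu_1)$ and using \eqref{eq:imb} gives $\E\overline\cR/s\le C\sqrt\kappa(\sqrt{n\eta}\,h^2+h)\E\mathsf L$.

For \eqref{eq:own}, take $\varsigma=s_n$ and omit Step (2). \qed

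\subsection{Proofs of Corollaries \ref{cor:SBBP} and \ref{cor:best}}
In Corollary \ref{cor:SBBP} we have $\kappa\le C/\eta$, which gives the stated forms of $B_1$ and $B_3$. Take $a=un^{-\gamma_1}$ and $b=u$. By \eqref{eq:SBBP} and Markov's inequality, $B_2\le C(u\beta+u^{-2})$. Now choose $u=\beta^{-1/3}$.

In Corollary \ref{cor:best}, each of $M^{-1}$, $h$ and $a_n\sqrt{n\eta}\,h^2$ is of order $(n\eta)^{-1/(m+1)}$, and $a_n\le1$. Theorem \ref{thm:main} and \eqref{eq:amgm} give the claim. \qed

\section{Proof of Theorem \ref{thm:lower}}

We use the notation of Section \ref{sec:swap} with $\omega=1$. We take $c_0$ as small as needed; the other constants do not depend on it. Note that $n\eta\ge M/c_0$.

Steps (1)--(4) concern Model I. There $t=h^m\le c_0$, $\tau=0$, $\sigma^2=1/(\eta(1-\eta))$ and $\sigma_n^2=\E W_1^2$. Let
\[
\lambda:=(1-\eta)/\eta,\qquad \Gamma:=\Gamma_{n-2},\qquad t':=\E\Gamma=tn/(n-1).
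\]
Then $\E\Gamma^2\le2t'^2$, and $\Gamma$ has density
\[
f_\Gamma(u)=(n-2)\eta\,\Pb\big(\Bin(n-3,\eta u)=M-1\big).
\]
The subscript $x$ on $\E$ and $\Var$ denotes conditioning on $X_1=x$ and $D_1=1$.

\textbf{Step (1): fluctuation of the weights.} Let $x\in[1/4,3/4]^m$. The first-order Hoeffding projections of $K_1$ are orthogonal, so
\[
\Var_xK_1\ge(n-1)\Var_x\big(\E_x(K_1\mid X_2,D_2)\big).
\]
A treated unit at $y$ prevents a control unit at $z$ from using unit $1$ exactly when $|y-z|<r$ and $M-1$ of the other $n-3$ units are treated and lie in $B(z,r)$. Hence $\E_x(K_1\mid X_2=y,D_2=1)$ equals a constant minus $\lambda\Psi(y)$, where
\[
\Psi(y):=\int\one\{|y-z|<r\}f_\Gamma(F_z)\,dz .
\]
By the law of total variance, $\Var_xK_1\ge(n-1)\eta\lambda^2\Var\Psi(X)$.

Let $B_*\subset\X$ be the ball about $x$ of volume $2^{m+2}t'$. If $\varpi r^m\le4t'$, then $B(z,r)\subset B_*$ and $F_z=\varpi r^m$. Therefore
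\[
\int_{B_*}\Psi\ge\int_0^{4t'}uf_\Gamma(u)\,du\ge t'-\frac{\E\Gamma^2}{4t'}\ge\frac{t'}2 ,
\]
and the average of $\Psi$ over $B_*$ is at least $2^{-m-3}$.

On the other hand, if $|y-x|\ge1/8$, then $|y-z|<r$ forces $r\ge1/16$ and so $F_z\ge c$. By \eqref{eq:Ch}, $\Psi(y)\le n\eta e^{-cn\eta}\le2^{-m-4}$ for all such $y$. These points make up at least $3/4$ of the cube. In the identity $\Var\Psi(X)=\frac12\iint(\Psi(y')-\Psi(y))^2\,dy'\,dy$, restrict $y'$ to $B_*$ and $y$ to this set. Jensen's inequality gives $\Var\Psi(X)\ge ct$. As $n\eta t=M$,
\begin{equation}\label{eq:low1}
\Var_x(K_1/M)\ge c\lambda^2/M\qquad\text{for }x\in[1/4,3/4]^m .
\end{equation}

\textbf{Step (2): bias of the weights near a face.} Let $\mathbb H:=\{z\in\R^m:z_1\ge0\}$. For $w\ge0$ put $x_w:=(w,0,\dots,0)$ and
\[
\mathsf q(w):=\vol\big\{z\in\mathbb H:\vol\big(B(z,|z-x_w|)\cap\mathbb H\big)\le1\big\}.
\]
A ball centered in $\mathbb H$ has at least half its volume in $\mathbb H$, so $\mathsf q\le2$. For $w=0$ this fraction depends only on the direction of $z$, and exceeds $1/2$ when $z_1>0$. In each such direction, the set defining $\mathsf q(0)$ therefore has smaller radius than the half-ball $\{z\in\mathbb H:\varpi|z|^m\le2\}$, which has volume one. Thus $\mathsf q(0)<1$. The reverse Fatou lemma gives $\limsup_{w\to0}\mathsf q(w)\le\mathsf q(0)$. So there are $w_0\in(0,1/2]$ and $\epsilon\in(0,1/4)$ with $\mathsf q\le1-4\epsilon$ on $[0,w_0]$.

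Let $x$ have first coordinate $x_1\in[0,w_0(\epsilon t)^{1/m}]$ and all other coordinates in $[1/4,3/4]$. These points have volume at least $ch$. Put $\mathsf v(y):=\vol\{z\in\X:F_z<y\}$. By \eqref{eq:fact},
\[
\E_xK_1/M=\lambda\,\E\mathsf v(\Gamma)/t' .
\]
By \eqref{eq:G1}, there is $y_0>0$ such that $F_z<y_0$ implies $r\le1/16$, and then $B(z,r)\cap\X=B(z,r)\cap\mathbb H$. For $y\le y_0$, scaling gives $\mathsf v(y)\le y\,\mathsf q(x_1y^{-1/m})$. This is at most $(1-4\epsilon)y$ if $y\ge\epsilon t$, and at most $2\epsilon t$ otherwise. For $y>y_0$ we have $\mathsf v(y)\le1\le y^2/y_0^2$. Hence
\[
\E\mathsf v(\Gamma)\le(1-2\epsilon+Ct)\,t'\le(1-\epsilon)\,t',
\]
and so
\begin{equation}\label{eq:low2}
\E_xK_1/M\le(1-\epsilon)\lambda\qquad\text{on a set of $x$ of volume at least }ch .
\end{equation}

\textbf{Step (3): the variance gap.} Since $\sigma^2=\E\pi_{D_1}^{-2}$,
\[
\sigma_n^2-\sigma^2=\E\big(W_1-\pi_{D_1}^{-1}\big)^2+2\sum_\omega\pi_\omega^{-1}\Big(\E\big(W_1\one\{D_1=\omega\}\big)-1\Big).
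\]
The first term is at least $\eta\int\E_x(K_1/M-\lambda)^2dx$, which is at least $c\eta\lambda^2(M^{-1}+h)$ by \eqref{eq:low1} and \eqref{eq:low2}. By \eqref{eq:mass}, the second is at least $-2\sigma^2e^{-n\eta/8}\ge-16c_0\sigma^2/M$. Put $\theta:=\sigma_n^2/\sigma^2$. As $\eta\lambda^2\asymp\sigma^2$, and by Lemma \ref{lem:weights} for the upper bound,
\begin{equation}\label{eq:low3}
1+c(M^{-1}+h)\le\theta\le C .
\end{equation}

\textbf{Step (4): proof of (i).} We have $S:=\sqrt nE_n/\sigma=\sum_iw_i(\zeta_i-1)$ with $w_i:=W_i/(\sigma\sqrt n)$. Let $T_q:=\sum_iw_i^q$, so that $\E T_2=\theta$. The Cauchy--Schwarz inequality and $\sum_iW_i\le2n$ give $(\sum_iW_i^3)^2\le2n\sum_iW_i^5$ and $\E W_1^3\ge(\E W_1^2)^2/2$. With Lemma \ref{lem:weights}, it follows that
\[
\Var T_2+\E T_3^2+\E T_4\le\frac C{n\eta},\qquad \E T_3\ge\frac c{\sqrt{n\eta}} .
\]
The logarithm of $\E e^{\ii y(\zeta-1)}$ is $-\ii y-\log(1-\ii y)$. It has nonpositive real part and is within $y^4/4$ of $-y^2/2-\ii y^3/3$. On the closed left half-plane, the exponential and its derivatives are bounded by one. So, uniformly for $|u|\le1$,
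\begin{align*}
\E e^{\ii uS}&=\E\exp\big(-u^2T_2/2-\ii u^3T_3/3\big)+O(\E T_4)\\
&=e^{-\theta u^2/2}\big(1-\ii u^3\,\E T_3/3\big)+O\big((n\eta)^{-1}\big),
\end{align*}
where the second line is a first-order Taylor expansion at $-\theta u^2/2$.

Fix a smooth probability density $\varrho$ supported in $[1/2,1]$. The function $G(x):=\int e^{\ii ux}\varrho(u)\,du$ is a Schwartz function. Integration by parts gives
\[
\|G'\|_{L^1}\,\dK(S,\cN(0,v))\ge\Big|\int\big(\E e^{\ii uS}-e^{-vu^2/2}\big)\varrho(u)\,du\Big| .
\]
Take the real part for $v=1$ and the imaginary part for $v=\theta$. Then
\[
\dK(S,\cN(0,1))\ge c(\theta-1)-\frac C{n\eta},\qquad
\dK(S,\cN(0,\theta))\ge\frac c{\sqrt{n\eta}}-\frac C{n\eta}.
\]
Since $1/(n\eta)\le c_0/M$, assertion (i) follows from \eqref{eq:low3}.

\textbf{Step (5): proof of (ii).} Let $\mathcal L$ be the Laplacian. Fix a nonzero $\varphi\in C_c^\infty((1/4,3/4)^m)$ with $|\nabla\varphi|\le1$ and $|\mathcal L\varphi|\le1/2$. In \emph{Model II}, take $\X=[0,1]^m$, $Y=(2D-1)(\zeta-1)$ as before, and
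\[
\pi_1=2\eta,\qquad g_1=1,\qquad g_0=1+\mathcal L\varphi,\qquad \hat\mu_1=a\varphi,\qquad\hat\mu_0=0 .
\]
Then $4\eta/3\le e_1\le2/3$, $\sigma^2=s^2\asymp1/\eta$ and $t=h^m/2$. Models I and II both satisfy the conditions listed in (ii).

We evaluate $\overline\Lambda_1(\varphi)$ from \eqref{eq:kernel}, whose prefactor is now of order $1/t$. By \eqref{eq:size} with $\alpha=3$, pairs with $r>1/16$ contribute $O(th^3)$ to the double integral. For $r\le1/16$ the integrand vanishes unless $z\in[3/16,13/16]^m$, and then $B(z,1/16)\subset\X$ and $F_z=\varpi r^m$. Expand $\varphi$ to second order about $z$ and integrate in $x$. By radial symmetry, and \eqref{eq:size} for the remainder, the double integral equals
\[
-\frac I{2m}\int g_0\,\mathcal L\varphi+O(th^3),\qquad I:=\int_{|y|\le1/16}|y|^2\,\psi_{n-2}(\varpi|y|^m)\,dy .
\]
Markov's inequality gives $\psi_{n-2}\ge1/2$ on $[0,t/2]$, so $I\ge cth^2$. Also $\int g_0\mathcal L\varphi=\int(\mathcal L\varphi)^2>0$. Hence $|\overline\Lambda_1(\varphi)|\ge ch^2$.

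Put $\mathfrak m:=a\sqrt n\,\overline\Lambda_1(\varphi)$ and $y_*:=\min\{1,a\sqrt{n\eta}\,h^2\}$. Then $\dK(\cN(\mathfrak m,\sigma^2),\cN(0,\sigma^2))\ge c_1y_*$ for a constant $c_1>0$. Repeat the proof of Theorem \ref{thm:main} with
\[
\cR=\sqrt n(\tb-E_n)-\mathfrak m,\qquad \overline\cR=a\sqrt n\,|\Lambda_1(\varphi)-\overline\Lambda_1(\varphi)| .
\]
By \eqref{eq:imb}, $\E\overline\cR/s\le Ch$. With \eqref{eq:amgm}, we obtain $\dK(\sqrt n(\tb-\tau),\cN(\mathfrak m,\sigma^2))\le C_1(M^{-1}+h)$ for a constant $C_1$. Thus, in Model II,
\[
\dK\big(\sqrt n(\tb-\tau),\cN(0,\sigma^2)\big)\ge c_1y_*-C_1(M^{-1}+h).
\]
If $c_1y_*\ge2C_1(M^{-1}+h)$, this proves \eqref{eq:exact}. Otherwise \eqref{eq:exact} holds in Model I, by (i). \qed

\section{Proof of Theorem \ref{thm:boot}}

Given the data, $T^*$ has law $\cN(0,\hat\sigma^2)$, where $\hat\sigma^2:=n^{-1}\sum_i(\hat\Delta_i^2+W_i^2\hat\varepsilon_i^2)$. Let $\tilde\sigma^2$ be the same expression with $\mu_\omega$ in place of $\hat\mu_\omega$. The triangle inequality in $\R^{2n}$ gives
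\[
|\hat\sigma-\tilde\sigma|\le\mathsf E\,\Big(4+\frac1n\sum_iW_i^2\Big)^{1/2}.
\]
By the Cauchy--Schwarz inequality and Lemma \ref{lem:weights}, $\E|\hat\sigma-\tilde\sigma|\le C(\E\mathsf E^2/\eta)^{1/2}$.

Let $\tilde v$ be the empirical variance of the $\Delta(X_i)$. Then
\[
\tilde\sigma^2-\sigma_n^2=\big(\tilde v-\E\Delta(X)^2\big)+\frac1n\sum_iW_i^2\big(\varepsilon_i^2-v_{D_i}(X_i)\big)+(V-s_n^2).
\]
The first term has $L^1$ norm at most $Cn^{-1/2}$. Given the design, the summands of the second are independent and centered, so its second moment is at most $C\,\E W_1^4/n$. Lemma \ref{lem:weights} now gives $\E|\tilde\sigma^2-\sigma_n^2|\le C(n\eta^3)^{-1/2}$.

By \eqref{eq:scale}, $\dK\le1$ and $\sigma_n\ge s_n$,
\[
\dK\big(\cN(0,\hat\sigma^2),\cN(0,\sigma_n^2)\big)\le\frac{3|\hat\sigma-\sigma_n|}{\sigma_n}\le\frac{3|\hat\sigma-\tilde\sigma|}{s_n}+\frac{3|\tilde\sigma^2-\sigma_n^2|}{s_n^2}.
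\]
The right side has mean at most $C(\kappa_n\E\mathsf E^2)^{1/2}+C\kappa_n(n\eta)^{-1/2}$. Combining this with \eqref{eq:own} for $p=1$, and using $\kappa_n\ge c$, completes the proof. \qed

\end{document}
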